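\documentclass[aps,pra,onecolumn,notitlepage,nofootinbib,11pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Jp}{J_{\rm prep}}
\newcommand{\Jm}{J_{\rm meas}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\kl}{\kappa_{\rm loc}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.} }

\begin{document}

\title{Hypothesis testing depends on the tensor product\\ in every non-classical probabilistic theory}
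\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a general probabilistic theory, any cone between the minimal and the maximal tensor product can describe many copies of a system. The error exponents of postselected hypothesis testing are known not to depend on this choice. We show that without postselection such independence forces the theory to be classical. For finite-dimensional theories with unrestricted effects, we compare the numbers of copies that the two extreme composites need to distinguish two states with error probability $1/4$. The supremum of their ratio equals $1$ if the state space is a simplex, is finite but at least the golden ratio for any other polytope, and is infinite in all remaining cases. The lower bounds also hold for the ratios of the Stein and of the Chernoff exponents. For the minimal composite, we give a single-copy formula that determines the optimal bias up to universal constants, for every theory, pair of states and number of copies. For nearby states, we find the exact limiting error and the leading order of both exponents in both composites. In quantum theory it follows that tests required to be valid only on separable states beat the quantum Stein and Chernoff exponents for small non-commuting perturbations of any full-rank state, by factors that can be arbitrarily large.
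\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\subsection{Background}

How well two states can be told apart from many independent copies is a question with precise answers in classical and quantum theory. The asymmetric error exponent is the relative entropy~\cite{chernoff56,hiai,ogawa}, the symmetric one is the Chernoff divergence~\cite{chernoff52,audenaert,nussbaum}, and the number of copies needed to reach a fixed error is determined up to constants by the fidelity~\cite{cheng}. The quantum results use both the shape of the single-copy state space and the rule by which copies are combined.

General probabilistic theories (GPTs) separate these two ingredients. A state space admits a range of composites, bounded by the minimal and the maximal tensor product~\cite{namioka}. Regula, Lami, and Wilde~\cite{rlw} obtained the first error exponents valid in all GPTs by allowing an inconclusive outcome and conditioning on its absence. Their exponents, the Hilbert and Thompson metrics, are the same for \emph{every} composite. They also pointed out that the conventional problem was unexplored at this level of generality. This raises two questions. Can many-copy discrimination without postselection be described by single-copy quantities in an arbitrary GPT? And for which theories is the answer independent of the composite?

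The second question is not settled by the entangleability theorem~\cite{alpp}, according to which the two extreme tensor products of non-classical cones always differ. Nor is it settled by the known gaps for data hiding and XOR games~\cite{lpw,alpsw}. Those results are witnessed by correlated states, whereas the hypotheses $\rho^{\otimes n}$ and $\sigma^{\otimes n}$ are uncorrelated and belong to every composite.

The closest earlier work concerns particular theories. Sonoda, Arai, and Hayashi~\cite{sonoda} treat Stein's lemma for models based on Euclidean Jordan algebras with a fixed composite. Achenbach \textit{et al.}~\cite{achenbach} compare multi-copy discrimination for bits, qubits and other bit-like theories. For quantum systems, the measurements of the maximal composite are the separable ones, whose asymptotics are studied in~\cite{gill,hayashi}. At the other extreme, Arai, Yoshida, and Hayashi~\cite{arai} found that the minimal composite of two quantum systems can perfectly distinguish some non-orthogonal pure states.

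\subsection{Setting}

We use the framework of~\cite{rlw}. The states form a compact convex set $\S$ of dimension $d\geq1$ in a real vector space $\V$ of dimension $d+1$, and $\S$ lies in the hyperplane where the unit effect $U\in\V^*$ equals one. The cone generated by $\S$ is $\C$, its dual is $\C^*$, and $x\leq y$ means $y-x\in\C$. We identify $A\in\V^*$ with the affine function $x\mapsto A(x)$ on $\S$ and write $\|A\|\coloneqq\max_{\S}|A|$. Effects are unrestricted: every finite family in $\C^*$ that sums to $U$ is a measurement. The theory is \emph{classical} if $\S$ is a simplex.

A composite of $n$ copies is a closed convex cone $\C_n\subset\V^{\otimes n}$ between the minimal and maximal tensor powers of $\C$. A \emph{test} is a functional $T$ such that $T$ and $U^{\otimes n}-T$ belong to $\C_n^*$. The two extreme cases are as follows.
\begin{itemize}
\item In the \emph{minimal composite}, $T$ is a test if and only if $0\leq T(x_1\otimes\dots\otimes x_n)\leq1$ for all $x_i\in\S$.
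\item In the \emph{maximal composite}, $T$ is a test if and only if both $T$ and $U^{\otimes n}-T$ are finite sums of products $M_1\otimes\dots\otimes M_n$ with $M_i\in\C^*$.
\end{itemize}
Thus the minimal composite has the most tests and the maximal composite has the fewest. In both, one may measure disjoint blocks of copies and process the outcomes classically. A superscript $\star\in\{\min,\max\}$ will always name the composite.

For distinct states $\rho,\sigma$, the optimal \emph{bias} and the \emph{sample complexity} are
\begin{equation}
\delta_n^\star(\rho,\sigma)\coloneqq\max_T\,T(\rho^{\otimes n}-\sigma^{\otimes n}),\qquad
N^\star(\rho,\sigma)\coloneqq\min\{n: \delta^\star_n(\rho,\sigma)\geq\tfrac12\}.
\end{equation}
The least error probability with equal priors is $(1-\delta_n^\star)/2$, so $N^\star$ is the number of copies needed for error $1/4$. Fix any $\ve\in(0,1)$, and let $\beta^\star_{\ve,n}$ be the least value of $T(\sigma^{\otimes n})$ among tests with $T(\rho^{\otimes n})\geq1-\ve$. The Stein and Chernoff exponents are
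\begin{equation}
\St^\star(\rho,\sigma)\coloneqq\liminf_{n\to\infty}-\frac1n\log\beta^\star_{\ve,n},\qquad
\Ch^\star(\rho,\sigma)\coloneqq\liminf_{n\to\infty}-\frac1n\log(1-\delta^\star_n).
\end{equation}
Logarithms are natural. Our statements hold for every $\ve$, and also with $\limsup$ in place of $\liminf$.

The main single-copy object of this work is the convex set
\begin{equation}
\Q\coloneqq\big\{(A,B)\in\V^*\times\V^* : A(x)^2\leq B(x)\ \ \forall x\in\S\big\}.
\end{equation}
It contains the first and second moments $A=\sum_js_jM_j$, $B=\sum_js_j^2M_j$ of every real-valued measurement. In general it also contains pairs that no measurement produces, although their formal variance $B-A^2$ is non-negative in every state.

A \emph{local model} is a pair $(\sigma,v)$ with $v\neq0$ and $\sigma\pm\eta v\in\S$ for some $\eta>0$. We associate with it two Fisher informations,
\begin{equation}\label{eq:J}
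\Jm(\sigma,v)\coloneqq\sup_{\{M_j\}}\sum_j\frac{M_j(v)^2}{M_j(\sigma)},\qquad
\Jp(\sigma,v)\coloneqq\sup_{\substack{(A,B)\in\Q\\ B(\sigma)>0}}\frac{A(v)^2}{B(\sigma)}.
\end{equation}
The first supremum is over measurements, with $0/0\coloneqq0$. The second quantity is a dual form of Matsumoto's least Fisher information of a classical model from which $(\sigma,v)$ can be prepared~\cite{matsumoto05,matsumoto10}; see Lemma~\ref{lem:dual}. We let $J^\star$ stand for $\Jp$ when $\star=\min$ and for $\Jm$ when $\star=\max$.

\subsection{Results}

\para{Dependence on the composite} Our main result, Theorem~\ref{thm:main}, classifies all GPTs by how much the composite matters. With $\varphi=(1+\sqrt5)/2$,
\begin{equation}
\sup_{\rho\neq\sigma}\frac{N^{\max}(\rho,\sigma)}{N^{\min}(\rho,\sigma)}\quad
\begin{cases}
=1&\text{if $\S$ is a simplex},\\
\in[\varphi,\infty)&\text{if $\S$ is any other polytope},\\
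=\infty&\text{if $\S$ is not a polytope}.
\end{cases}
\end{equation}
The lower bounds also hold for the suprema of $\St^{\min}/\St^{\max}$ and $\Ch^{\min}/\Ch^{\max}$. The independence found in~\cite{rlw} therefore survives the removal of postselection only in classical theories. The gap does not shrink with the dimension, or as $\S$ approaches a simplex.

\para{Finite number of copies} Put $\mu=(\rho+\sigma)/2$. In Section~\ref{sec:finite} we prove, for every GPT, all distinct states and every $n$, that
\begin{equation}
\delta_n^{\min}(\rho,\sigma)\asymp\min\bigg\{1,\ \sup_{(A,B)\in\Q,\,B\neq0}\frac{n\,A(\rho-\sigma)}{\sqrt{nB(\mu)+\|B\|}}\bigg\},
\end{equation}
where $\asymp$ denotes equality up to universal constant factors. This yields a single-copy formula for $N^{\min}$ with the same accuracy, to be compared with $N^{\max}\asymp1/\Jm(\mu,\rho-\sigma)$. Changing the composite can save at most a square root in the number of copies, and a qubit attains this saving.

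\para{Nearby states} In Section~\ref{sec:local} we consider $\rho_\eta=\sigma+\eta v$ for a fixed local model and $\eta\to0$. We find the exact limit of the bias for $n$ of order $\eta^{-2}$, and show that
\begin{equation}
\St^\star(\rho_\eta,\sigma)=\tfrac12J^\star\eta^2+o(\eta^2),\qquad
\Ch^\star(\rho_\eta,\sigma)=\tfrac18J^\star\eta^2+o(\eta^2).
\end{equation}
The new ingredient is a measurement in the minimal composite that attains the preparation bound $\Jp$. Section~\ref{sec:quantum} applies this to quantum theory, where the minimal composite beats the quantum Stein and Chernoff exponents for small non-commuting perturbations of full-rank states. We do not determine the exact exponents of distant states.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Finite number of copies}\label{sec:finite}

\subsection{Properties of the Fisher informations}

An \emph{ensemble} for a non-zero $z\in\C$ is a finite decomposition $z=\sum_iq_ix_i$ with $q_i>0$ and $x_i\in\S$. Let $W_A(z)$ be the supremum of $\sum_iq_iA(x_i)^2$ over such ensembles.

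\begin{lemma}\label{lem:dual}
For all $A\in\V^*$, all non-zero $z\in\C$ and all local models $(\sigma,v)$,
\begin{align}
W_A(z)&=\inf\{B(z):(A,B)\in\Q\},\label{eq:envelope}\\
\Jp(\sigma,v)&=\inf\Big\{\sum_iq_if_i^2:\ \sigma=\sum_iq_ix_i\text{ is an ensemble},\ v=\sum_iq_if_ix_i\Big\}.\label{eq:prep}
\end{align}
Moreover, $0<\Jm\leq\Jp<\infty$ and $A(v)^2\leq\Jp\,W_A(\sigma)$.
\end{lemma}
\begin{proof}
On $\S$, the function $W_A$ is the upper boundary of the compact convex hull of the graph of $A^2$. It is concave and upper semicontinuous, hence the infimum of its affine majorants. These are exactly the affine majorants of $A^2$. Homogeneity gives~\eqref{eq:envelope}.

The inequality $\leq$ in~\eqref{eq:prep} follows from Cauchy--Schwarz. The ensemble formed by $\sigma\pm\eta v$ then shows that $\Jp\leq\eta^{-2}$. The moments of a measurement with values $s_j=M_j(v)/M_j(\sigma)$ show that $\Jm\leq\Jp$, and $\Jm>0$ because effects span $\V^*$. The bound $A(v)^2\leq\Jp W_A(\sigma)$ follows from~\eqref{eq:J} and~\eqref{eq:envelope}.

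Finally, let $\mathcal B$ be the set of vectors $\sum_iq_if_ix_i$, where $\sum_iq_ix_i$ ranges over ensembles for $\sigma$ and $\sum_iq_if_i^2\leq1$. This set is convex and symmetric, and its support function is $A\mapsto\sqrt{W_A(\sigma)}$. Hence $v/\sqrt{\Jp}$ lies in its closure. As $0$ is in the relative interior of $\mathcal B$, we have $\lambda v/\sqrt{\Jp}\in\mathcal B$ for all $\lambda\in(0,1)$. This proves $\geq$ in~\eqref{eq:prep}.
\end{proof}

The next lemma gives tests in the two composites a common classical description. It combines the idea of classical simulation~\cite{matsumoto05,matsumoto10} with a strengthening of the additivity of Fisher information under separable measurements~\cite{gill,hayashi}.

\begin{lemma}\label{lem:scores}
Let $(\sigma,v)$ be a local model and $J>J^\star(\sigma,v)$. There is $c<\infty$ with the following property. For every $n$ and every $n$-copy test $T$ in the composite $\star$, there are random variables $\tau\in[0,1]$ and $s_1,\dots,s_n\in[-c,c]$ such that, with $L_z\coloneqq\prod_i(1+zs_i)$,
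\begin{align}
&T\big((\sigma+zv)^{\otimes n}\big)=\EE[\tau L_z],\qquad \EE L_z=1&&\forall z\in\mathbb C,\label{eq:rep}\\
&\EE\prod_i(1+\theta s_i+\gamma s_i^2)\leq(1+\gamma J)^n&&\forall\theta\in[-1/c,1/c],\ \gamma\geq0.\label{eq:moment}
\end{align}
\end{lemma}
\begin{proof}
For $\star=\min$, choose a decomposition in~\eqref{eq:prep} with $\sum_iq_if_i^2\leq J$, and note that $\sum_iq_if_i=U(v)=0$. Draw $I_1,\dots,I_n$ independently from $q$. Then $s_j=f_{I_j}$ and $\tau=T(x_{I_1}\otimes\dots\otimes x_{I_n})$ have the required properties.

For $\star=\max$, choose $c$ with $\sigma\pm v/c\in\S$, so that $|M(v)|\leq cM(\sigma)$ on $\C^*$. Put $\phi(M)=M(v)^2/M(\sigma)$. The function
\begin{equation}
A\mapsto\sup\Big\{\sum_j\phi(M_j): M_j\in\C^*,\ \sum_jM_j=A\Big\}
\end{equation}
is finite, concave and positively homogeneous on $\C^*$. A supergradient at the interior point $U$ is a vector $w\in\V$ with $U(w)=\Jm$ and $\phi(M)\leq M(w)$ for all $M\in\C^*$.

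Decompose $T$ and $U^{\otimes n}-T$ into products $M_{\omega,1}\otimes\dots\otimes M_{\omega,n}$. Set $\tau(\omega)=1$ for the terms of $T$ and $\tau(\omega)=0$ for the others. Give $\omega$ the probability $\prod_iM_{\omega,i}(\sigma)$, and let $s_i=M_{\omega,i}(v)/M_{\omega,i}(\sigma)$. Terms of probability zero vanish on $(\sigma+zv)^{\otimes n}$, so~\eqref{eq:rep} holds. All factors in~\eqref{eq:moment} are non-negative, and its left-hand side is at most
\begin{equation}
\sum_\omega\prod_iM_{\omega,i}(\sigma+\theta v+\gamma w)=(1+\gamma\Jm)^n.\qedhere
\end{equation}
\end{proof}

\subsection{Maximal composite}

For the rest of this section, fix $\rho\neq\sigma$ and put $v=\rho-\sigma$, $\mu=(\rho+\sigma)/2$ and $y_t=\sigma+tv$. We will use that
\begin{equation}\label{eq:path}
y_t\geq\lambda_t\mu,\qquad\lambda_t\coloneqq2\min\{t,1-t\},\qquad\int_0^1\lambda_t^{-1/2}\,dt=2.
\end{equation}

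\begin{proposition}\label{prop:max}
In both composites, $N^\star\geq1/(4J^\star(\mu,v))$. Furthermore,
\begin{equation}
N^{\max}\leq\frac{20}{\Jm(\mu,v)}\leq20\,(N^{\min})^2.
\end{equation}
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:scores} to $(y_t,v)$, where $0<t<1$. The coefficients of $z$ and $z^2$ in $\EE L_z=1$ give $\EE\sum_is_i=0$ and $\EE(\sum_is_i)^2=\EE\sum_is_i^2$. The last quantity is at most $nJ$, by differentiating~\eqref{eq:moment} in $\gamma$ at $\theta=\gamma=0$. Hence
\begin{equation}
\frac{d}{dt}T(y_t^{\otimes n})=\EE\Big[(\tau-\tfrac12)\sum_is_i\Big]\leq\tfrac12\sqrt{nJ}
\end{equation}
for every $J>J^\star(y_t,v)$. By~\eqref{eq:J} and~\eqref{eq:path}, $J^\star(y_t,v)\leq J^\star(\mu,v)/\lambda_t$. Integration gives $\delta_n^\star\leq\sqrt{nJ^\star(\mu,v)}$, which proves the first claim.

Take a measurement with Fisher information $I>0$ at $(\mu,v)$, and note that $I\leq4$. The means of $M_j(v)/M_j(\mu)$ under $\rho$ and $\sigma$ differ by $I$, and its two second moments average to $I$. Repeat the measurement and compare the sample mean with the midpoint. By Chebyshev's inequality the average error is at most $4/(nI)$, so $N^{\max}\leq\lceil16/I\rceil\leq20/I$.

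Finally, Cauchy--Schwarz gives $\Jm\geq4\delta_1^2$, and exchanging the copies one at a time gives $\delta_n^{\min}\leq n\delta_1$. Thus $N^{\min}\geq1/(2\delta_1)\geq\Jm^{-1/2}$.
\end{proof}

\subsection{Minimal composite}

The Fisher information alone does not determine $N^{\min}$. For example, $\Jp(\mu,v)=4$ for any two distinct pure quantum states, however close they are. The correct formula also accounts for the size of $B$ on the whole state space. Define
\begin{align}
\Lambda_n(\rho,\sigma)&\coloneqq\sup_{(A,B)\in\Q,\,B\neq0}\frac{n\,A(v)}{\sqrt{nB(\mu)+\|B\|}},\\
\Gamma(\rho,\sigma)&\coloneqq\inf\big\{B(\mu)+\sqrt{\|B\|}:(A,B)\in\Q,\ A(v)=1\big\}.
\end{align}

\begin{theorem}\label{thm:finite}
In every GPT, for all states $\rho\neq\sigma$ and all $n\geq1$,
\begin{equation}\label{eq:finite}
\tfrac18\min\{1,\Lambda_n\}\leq\delta_n^{\min}\leq2e^2\Lambda_n.
\end{equation}
Consequently, $10^{-3}\,\Gamma\leq N^{\min}\leq10^3\,\Gamma$.
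\end{theorem}
\begin{proof}
\emph{Converse.} Let $T$ be a test, which we may take to be permutation invariant. Fix $y=y_t$ with $0<t<1$, and set
\begin{equation}
A(x)\coloneqq T(x\otimes y^{\otimes n-1})-T(y^{\otimes n})\,U(x).
\end{equation}
Then $A(y)=0$ and $\frac{d}{dt}T(y_t^{\otimes n})=nA(v)$. We construct a suitable $B$ by proving a Bessel inequality for slightly signed ensembles.

Let $x_0$ be any state, and let $\sum_{i\geq1}q_ix_i$ be any ensemble for $y+x_0/n$. With $q_0\coloneqq-1/n$ we have $\sum_{i\geq0}q_ix_i=y$ and $Z\coloneqq\sum_{i\geq0}|q_i|=1+2/n$. Put $a_i=\operatorname{sgn}(q_i)A(x_i)$ and $\Sigma=\sum_{i\geq0}|q_i|A(x_i)^2$. By multilinearity,
\begin{equation}
n\Sigma=\sum_{i_1,\dots,i_n}q_{i_1}\cdots q_{i_n}\big[T(x_{i_1}\otimes\dots\otimes x_{i_n})-T(y^{\otimes n})\big]\sum_{j=1}^na_{i_j}.
\end{equation}
The square bracket has modulus at most one. Under the probability distribution $|q|/Z$, the variable $a$ has mean $A(y)/Z=0$ and variance $\Sigma/Z$. Therefore $n\Sigma\leq Z^n\sqrt{n\Sigma}$, and so $n\Sigma\leq e^4$.

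We have shown that $nW_A(y+x_0/n)\leq e^4$ for all $x_0\in\S$. By~\eqref{eq:envelope} and the minimax theorem, which applies because $\S$ is compact and the objective is affine in each variable,
\begin{equation}
\inf_{B:\,(A,B)\in\Q}\big[nB(y)+\|B\|\big]=\max_{x_0\in\S}\ \inf_{B:\,(A,B)\in\Q}B(ny+x_0)\leq e^4.
\end{equation}
Together with~\eqref{eq:path}, this gives $nA(v)\leq e^2\lambda_t^{-1/2}\Lambda_n$. Integrating over $t$ proves the upper bound.

\emph{Achievability.} Take $(A,B)\in\Q$ with $A(v)>0$, and rescale it so that $nB(\mu)+\|B\|=1$. Put $\ell=nA(v)$. For $0\leq s\leq2/5$, consider the complex functional
\begin{equation}
F_s\coloneqq U-s^2B+isA.
\end{equation}
On $\S$ we have $|F_s|^2\leq1-s^2B+s^4B^2\leq1$. Thus, for every phase $\alpha$,
\begin{equation}\label{eq:phase}
T=\tfrac12\big(U^{\otimes n}+\Re\,e^{i\alpha}F_s^{\otimes n}\big)
\end{equation}
is a test in the minimal composite. The best phase gives the bias $\frac12|F_s(\rho)^n-F_s(\sigma)^n|$.

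Since $B(\rho),B(\sigma)\leq2/n$, the numbers $F_s(\rho)$ and $F_s(\sigma)$ have real part at least $1-2s^2/n$. Their $n$th powers therefore have modulus at least $1-2s^2\geq17/25$. Using principal logarithms, let
\begin{equation}
\zeta_s=n\big(\log F_s(\rho)-\log F_s(\sigma)\big).
\end{equation}
The exponential is $1$-Lipschitz on the left half-plane, so $|\zeta_s|\geq n|F_s(v)|\geq s\ell$. As $\zeta_0=0$, some $s\leq2/5$ satisfies $|\zeta_s|=\frac25\min\{1,\ell\}$. For $\zeta=a+ib$ with $a\geq0$ and $|\zeta|\leq1$,
\begin{equation}
|e^\zeta-1|^2=(e^a-1)^2+4e^a\sin^2(b/2)\geq(0.95\,|\zeta|)^2.
\end{equation}
Apply this to whichever of $\pm\zeta_s$ has non-negative real part. The bias is then at least
$\frac12\cdot\frac{17}{25}\cdot0.95\cdot\frac25\min\{1,\ell\}\geq\frac18\min\{1,\ell\}$, which proves~\eqref{eq:finite}.

\emph{Sample complexity.} If $\delta_n^{\min}\geq1/2$, then $\Lambda_n>1/30$. Some pair with $A(v)=1$ then obeys $nB(\mu)+\|B\|<900n^2$, so $\Gamma<930n$. Conversely, let $n=\lfloor\Gamma\rfloor+1$. Some pair with $A(v)=1$ obeys $B(\mu)+\sqrt{\|B\|}\leq n$, so $\Lambda_n\geq1$ and $\delta_n^{\min}\geq1/8$. By Hoeffding's inequality, $200$ repetitions reduce the error to $e^{-200/128}<1/4$. Since $A(v)=1$ forces $\|A\|\geq1/2$, we have $\Gamma\geq1/2$. Hence $N^{\min}\leq200n\leq600\,\Gamma$.
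\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Asymptotics for nearby states}\label{sec:local}

To separate the composites in every non-classical theory, we need exact constants. Throughout this section, $(\sigma,v)$ is a fixed local model, $\rho_\eta=\sigma+\eta v$, and $G$ is a standard normal variable with distribution function $\Phi$.

\begin{theorem}\label{thm:local}
Let $\star\in\{\min,\max\}$ and $J^\star=J^\star(\sigma,v)$.
\begin{enumerate}[(i)]
\item If $n\to\infty$ and $\eta\sqrt n\to h\in(0,\infty)$, then $\delta_n^\star(\rho_\eta,\sigma)\to2\Phi\big(h\sqrt{J^\star}/2\big)-1$. In particular,
\begin{equation}\label{eq:Nlimit}
\lim_{\eta\downarrow0}\eta^2N^\star(\rho_\eta,\sigma)=\frac{4\,\Phi^{-1}(3/4)^2}{J^\star}.
\end{equation}
\item The error exponents satisfy
\begin{equation}
\lim_{\eta\downarrow0}\frac{\St^\star(\rho_\eta,\sigma)}{\eta^2}=\frac{J^\star}{2},\qquad
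\lim_{\eta\downarrow0}\frac{\Ch^\star(\rho_\eta,\sigma)}{\eta^2}=\frac{J^\star}{8}.
\end{equation}
\end{enumerate}
\end{theorem}

Since $\delta_n^\star$ is non-decreasing in $n$, Eq.~\eqref{eq:Nlimit} follows from the first assertion of~(i). We prove the remaining claims in two steps.

\subsection{Achievability}

A pair $(A,B)\in\Q$ need not come from a measurement. However, only two moments enter the central limit theorem, and this lets the minimal composite imitate the normalised sum of the non-existent outcomes.

Call $(g_0,\dots,g_m)$ a \emph{smooth partition} if the $g_j$ are non-zero, non-negative functions on $\mathbb R$ that sum to one, and $g_1,\dots,g_m$ are smooth with compact support.

\begin{lemma}\label{lem:gauss}
There are numbers $a$ arbitrarily close to $\sqrt{J^\star}$ with the following property. For every smooth partition there are $n$-copy measurements $\{M_{n,j}\}_{j=0}^m$ in the composite $\star$ such that
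\begin{equation}
M_{n,j}(\rho_\eta^{\otimes n})\to\EE\,g_j(G+ha)\qquad\text{whenever } n\to\infty,\ \eta\sqrt n\to h\in[0,\infty).
\end{equation}
\end{lemma}
\begin{proof}
For $\star=\max$, repeat a measurement with Fisher information $a^2$, and record the value $s_i=M(v)/M(\sigma)$ of the $i$th outcome $M$. Output $j$ with probability $g_j\big(\sum_is_i/(a\sqrt n)\big)$. The claim is then the central limit theorem for bounded summands.

For $\star=\min$, take a nearly optimal pair in~\eqref{eq:J}. Replacing it with $(A-bU,\,B-2bA+b^2U)\in\Q$, where $b=A(\sigma)$, preserves $A(v)$ and does not increase $B(\sigma)$. After rescaling, we may therefore assume that $A(\sigma)=0$, $B(\sigma)=1$ and $A(v)=a$.

For $j\geq1$, write $g_j(s)=\int\hat g_j(t)e^{its}dt$ with $\hat g_j$ integrable, and define
\begin{equation}
T_{n,j}\coloneqq\int_{|t|\leq n^{1/12}}\hat g_j(t)\Big(U+\frac{it}{\sqrt n}A-\frac{t^2}{2n}B\Big)^{\otimes n}dt,\qquad
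T_{n,0}\coloneqq U^{\otimes n}-\sum_{j\geq1}T_{n,j}.
\end{equation}
These functionals are real, because $\hat g_j(-t)=\overline{\hat g_j(t)}$. For a product state $x=x_1\otimes\dots\otimes x_n$, put
\begin{equation}
m_x=\frac1{\sqrt n}\sum_iA(x_i),\qquad w_x=\frac1n\sum_i\big(B(x_i)-A(x_i)^2\big).
\end{equation}
The condition $(A,B)\in\Q$ ensures that $w_x\geq0$. Expanding the logarithm of each factor gives
\begin{equation}
\prod_i\Big(1+\frac{it}{\sqrt n}A(x_i)-\frac{t^2}{2n}B(x_i)\Big)=e^{itm_x-t^2w_x/2}\big(1+O(n^{-1/4})\big),
\end{equation}
uniformly in $x$ and in $|t|\leq n^{1/12}$. The exponential has modulus at most one. Hence there are numbers $\epsilon_n\to0$ such that
\begin{equation}
\big|T_{n,j}(x)-\EE\,g_j(m_x+\sqrt{w_x}\,G)\big|\leq\epsilon_n
\end{equation}
for all $j$ and \emph{all} product states $x$. It follows that
\begin{equation}
M_{n,j}\coloneqq\frac{T_{n,j}+\epsilon_nU^{\otimes n}}{1+(m+1)\epsilon_n}
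\end{equation}
defines a measurement in the minimal composite. For $x=\rho_\eta^{\otimes n}$ we have $m_x\to ha$ and $w_x\to1$.
\end{proof}

Letting $g_1$ approximate the indicator of $[ha/2,\infty)$ gives the lower bound in Theorem~\ref{thm:local}(i).

For~(ii), divide the copies into blocks of length $k=\lceil\eta^{-2}\rceil$ and measure $\{M_{k,j}\}$ on each block. As $\eta\downarrow0$, the two outcome distributions tend to the strictly positive distributions $P_j=\EE g_j(G+a)$ and $P'_j=\EE g_j(G)$. The classical Stein lemma and the Bhattacharyya bound yield
\begin{equation}
\liminf_{\eta\downarrow0}\frac{\St^\star}{\eta^2}\geq\sum_jP_j\log\frac{P_j}{P'_j},\qquad
\liminf_{\eta\downarrow0}\frac{\Ch^\star}{\eta^2}\geq-\log\sum_j\sqrt{P_jP'_j}.
\end{equation}
Now let $g_1,\dots,g_m$ approximate the indicators of a fine partition of a long interval. The right-hand sides approach their values for the two normal laws, namely $a^2/2$ and $a^2/8$. Taking $a\to\sqrt{J^\star}$ proves the lower bounds.

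\subsection{Converse}

Fix $J>J^\star$, and represent an arbitrary sequence of tests by Lemma~\ref{lem:scores}. It suffices to prove the upper bounds with $J$ in place of $J^\star$.

\para{Bias} The $s_i$ need not be independent. We handle this with the product method for characteristic functions used in~\cite{mcleish}. Put $X=n^{-1/2}\sum_is_i$ and $Y=n^{-1}\sum_is_i^2\leq c^2$. Eq.~\eqref{eq:moment} with $\theta=0$ and $\gamma=n^{-1/2}$ gives $\EE\,e^{\sqrt n(Y-J)}\leq e^{c^4/2}$. Hence $(Y-J)_+\to0$ in probability. Eq.~\eqref{eq:rep} with $z=it/\sqrt n$ gives
\begin{equation}
\EE\,e^{itX+t^2Y/2}\to1\qquad\forall t\in\mathbb R.
\end{equation}
Take $G$ independent of the $s_i$, and let $X'=X+\sqrt{(J-Y)_+}\,G$. The last two facts imply that $\EE e^{itX'}\to e^{-t^2J/2}$. Thus $X'$ converges in law to $\sqrt J\,G$.

Write $h_n=\eta\sqrt n$ and $L'=\exp(h_nX'-h_n^2J/2)$. Since $\log L_\eta=h_nX-h_n^2Y/2+O(n^{-1/2})$, we have
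\begin{equation}
\log\EE[L'\,|\,s_1,\dots,s_n]-\log L_\eta=\tfrac12h_n^2(Y-J)_++O(n^{-1/2}),
\end{equation}
which tends to zero in probability. The function $b\mapsto(1-e^b)_+$ is bounded and Lipschitz. Using $\EE L_\eta=1$ and then Jensen's inequality, we obtain
\begin{equation}
T(\rho_\eta^{\otimes n}-\sigma^{\otimes n})\leq\EE(1-L_\eta)_+\leq\EE(1-L')_++o(1)\longrightarrow2\Phi\big(h\sqrt J/2\big)-1.
\end{equation}

\para{Exponents} Fix $r\in(0,1)$, and let $\theta,\theta'\in[0,\eta]$ with $\eta$ small. Taylor's formula for $x\mapsto x^{1+r}$ shows that, for $|s|\leq c$,
\begin{equation}
\frac{(1+\theta s)^{1+r}}{(1+\theta's)^r}\leq1+\big(\theta+r(\theta-\theta')\big)s+\gamma s^2,\qquad
\gamma=\frac{r(1+r)}2(\theta-\theta')^2\big(1+O(\eta)\big).
\end{equation}
H\"older's inequality and~\eqref{eq:moment} now give
\begin{equation}\label{eq:holder}
T(\rho_\theta^{\otimes n})^{1+r}\leq T(\rho_{\theta'}^{\otimes n})^r\;\EE\big[L_\theta^{1+r}L_{\theta'}^{-r}\big]\leq T(\rho_{\theta'}^{\otimes n})^r\,e^{n\gamma J}.
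\end{equation}
With $\theta=\eta$ and $\theta'=0$, this yields $\St^\star\leq\frac{1+r}2J\eta^2(1+O(\eta))$.

For the symmetric exponent, take $\theta=\eta/2$. If $T(\rho_\theta^{\otimes n})\geq1/2$, apply~\eqref{eq:holder} with $\theta'=0$. Otherwise, apply it to $U^{\otimes n}-T$ with $\theta'=\eta$. In either case we get a lower bound on one of the two errors, and it implies $\Ch^\star\leq\frac{1+r}8J\eta^2(1+O(\eta))$. Letting $\eta\downarrow0$, then $r\downarrow0$ and $J\downarrow J^\star$, completes the proof of Theorem~\ref{thm:local}.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Dependence on the composite}\label{sec:gap}

Define
\begin{equation}
\kappa(\S)\coloneqq\sup_{\rho\neq\sigma}\frac{N^{\max}(\rho,\sigma)}{N^{\min}(\rho,\sigma)},\qquad
\kl(\S)\coloneqq\sup_{(\sigma,v)}\frac{\Jp(\sigma,v)}{\Jm(\sigma,v)}.
\end{equation}
Eq.~\eqref{eq:Nlimit} and Proposition~\ref{prop:max} show that
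\begin{equation}\label{eq:kappas}
\kl\leq\kappa\leq80\,\kl.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\varphi=(1+\sqrt5)/2$. For every GPT:
\begin{enumerate}[(i)]
\item if $\S$ is a simplex, then $\kl=\kappa=1$;
\item if $\S$ is a polytope other than a simplex, then $\varphi\leq\kl\leq\kappa<\infty$;
\item if $\S$ is not a polytope, then $\kl=\kappa=\infty$.
\end{enumerate}
Moreover, for every $K<\kl$ there is a pair of states whose exponents are finite and positive, and for which each of the ratios $N^{\max}/N^{\min}$, $\St^{\min}/\St^{\max}$ and $\Ch^{\min}/\Ch^{\max}$ exceeds $K$.
\end{theorem}

For a simplex the two composites coincide, which gives~(i). The final assertion follows from Theorem~\ref{thm:local}. In view of~\eqref{eq:kappas}, it remains to estimate $\kl$, which we do in the next three subsections. We fix a Euclidean norm $|\cdot|$ on $\V$.

\subsection{A universal gap for polytopes}

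Let $\S$ be a polytope with $d\geq2$. Its \emph{facet functionals} are the generators $F$ of the extreme rays of $\C^*$, normalised so that $\|F\|=1$. Two of them are \emph{adjacent} if the facets on which they vanish meet in a face of dimension $d-2$. For adjacent $F,F'$, let
\begin{equation}
m(F,F')\coloneqq\max\{F'(x):x\in\S,\ F(x)=0\}\in(0,1].
\end{equation}

\begin{lemma}\label{lem:ridge}
If $F,F'$ are adjacent and $m=m(F,F')$, then $\kl\geq\|F+F'/m\|$.
\end{lemma}
\begin{proof}
Let the norm be attained at the state $w$, and put $\alpha=F'(w)/m$ and $\beta=F(w)$. Choose states $x$ and $z$ with $F(x)=0$, $F'(x)=m$ and $F(z)=1$. Let $o$ be a relative interior point of the face $\{F=F'=0\}$. For small $\epsilon>0$, consider the local model
\begin{equation}
\sigma=(1-\epsilon-\epsilon^2)\,o+\epsilon x+\epsilon^2z,\qquad
v=\sqrt{\alpha\epsilon}\,(x-o)+\sqrt\beta\,\epsilon\,(z-o).
\end{equation}

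Splitting outcomes does not decrease Fisher information. To compute $\Jm$, it thus suffices to consider measurements $U=\sum_Hc_HH$, where $H$ ranges over the facet functionals and $c_H\in[0,1]$. Every $H\notin\{F,F'\}$ has $H(o)>0$ and contributes $O(\epsilon)$. The remaining two satisfy $F(v)^2/F(\sigma)=F(w)$ and $F'(v)^2/F'(\sigma)\to F'(w)$. Since $c_FF(w)+c_{F'}F'(w)\leq1$, we obtain $\Jm\leq1+o(1)$.

Checking the vertices shows that $F'/m\leq1+CF$ on $\S$ for some constant $C$. Therefore $(F'/m)^2\leq(F'+CF)/m$ on $\S$. We also have $F^2\leq F$ and $FF'\leq F$. Hence the functionals
\begin{equation}
A=\sqrt{\frac\alpha\epsilon}\,\frac{F'}m+\frac{\sqrt\beta}\epsilon F,\qquad
B=\frac\alpha\epsilon\,\frac{F'+CF}m+\frac\beta{\epsilon^2}F+\frac{2\sqrt{\alpha\beta}}{m\,\epsilon^{3/2}}F
\end{equation}
form a pair in $\Q$. Both $A(v)$ and $B(\sigma)$ equal $\alpha+\beta+O(\sqrt\epsilon)$, so $\Jp\geq\alpha+\beta-o(1)$.
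\end{proof}

\begin{proposition}
If $\S$ is a polytope other than a simplex, then $\kl\geq\varphi$.
\end{proposition}
\begin{proof}
Consider a local model contained in a face of $\S$. If we regard that face as the state space, then $\Jp$ is unchanged by~\eqref{eq:prep}, while $\Jm$ can only increase. So $\kl(\S)$ is at least the value of $\kl$ on any face. Passing to a minimal face that is not a simplex, we may assume that all proper faces of $\S$ are simplices.

A base of $\C^*$ is then a simple polytope that is not a simplex, and it has a two-dimensional face with at least four vertices. Indeed, if all such faces were triangles, any two neighbours of a vertex would be neighbours of each other. The graph, being connected and $d$-regular, would then be complete on $d+1$ vertices.

Consecutive vertices of this polygon correspond to adjacent facet functionals. Let $m$ be the least value of $m(F,F')$ over ordered pairs of consecutive vertices. Label four consecutive ones $F_0,F_1,F_2,F_3$ so that $m=m(F_1,F_2)$. The diagonals of a convex quadrilateral cross, so
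\begin{equation}
a_0F_0+a_2F_2=a_1F_1+a_3F_3
\end{equation}
for some positive numbers $a_i$.

We claim that some state $w$ has $F_1(w)\geq m$ and $F_2(w)\geq m$. If $a_1\geq a_2$, choose $w$ with $F_0(w)=0$ and $F_1(w)\geq m$. The relation then gives $F_2(w)\geq F_1(w)$. If $a_2\geq a_1$, choose $w$ with $F_3(w)=0$ and $F_2(w)\geq m$, and argue in the same way.

Apply Lemma~\ref{lem:ridge}, evaluating $F_1+F_2/m$ at $w$ and at a maximiser of $F_2$. This gives
\begin{equation}
\kl\geq\max\{1+m,\,1/m\}\geq\varphi.\qedhere
\end{equation}
\end{proof}

\begin{remark}
The square has $\kl=2$. Lemma~\ref{lem:ridge} gives the lower bound. For the upper bound, prepare the two coordinates independently, so that $\Jp$ is at most the sum of the Fisher informations of the two coordinate measurements. The best universal lower bound on $\kl$ thus lies in $[\varphi,2]$.
\end{remark}

\subsection{Finiteness for polytopes}

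\begin{proposition}
If $\S$ is a polytope, then $\kl<\infty$.
\end{proposition}
\begin{proof}
Below, $C$ denotes constants that depend only on $\S$. Fix a local model and write $J=\Jm(\sigma,v)$. Order the facet functionals $F_1,\dots,F_p$ so that the numbers $t_j=F_j(\sigma)$ are non-increasing. Each $F_j$ is an effect, so $F_j(v)^2\leq Jt_j$.

Let $\Pi_k$ be the orthogonal projection onto $\bigcap_{j>k}\ker F_j$, so that $\Pi_0=0$ and $\Pi_p$ is the identity. Then $v=\sum_kv_k$ with $v_k=(\Pi_k-\Pi_{k-1})v$. There are finitely many possible orderings, so equivalence of norms gives
\begin{equation}\label{eq:vk}
|v_k|\leq|v-\Pi_{k-1}v|\leq C\max_{j\geq k}|F_j(v)|\leq C\sqrt{Jt_k}.
\end{equation}
In particular, $v_k=0$ when $t_k=0$.

Suppose that $t_k>0$. Write $\sigma=\sum_iq_ix_i$ as a mixture of vertices, and truncate it to
\begin{equation}
z_k=\sum_i\min\{q_i,t_k\}\,x_i.
\end{equation}
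Then $0\leq z_k\leq\sigma$ and $U(z_k)\leq Ct_k$. For $j\leq k$ we have $F_j(z_k)\geq t_k/C$: either some vertex with $F_j(x_i)>0$ has $q_i\geq t_k$, or else $F_j(z_k)=t_j$. For $j>k$ we have $F_j(v_k)=0$. By~\eqref{eq:vk}, there is therefore a number $\lambda=C\sqrt{J/t_k}$ such that both vectors $z_\pm=(z_k\pm v_k/\lambda)/2$ lie in $\C$.

For $(A,B)\in\Q$ we have $|A(z_\pm)|\leq\sqrt{U(z_\pm)B(z_\pm)}$. By Cauchy--Schwarz,
\begin{equation}
|A(v_k)|\leq\lambda\sqrt{U(z_k)B(z_k)}\leq C\sqrt{J\,B(\sigma)}.
\end{equation}
Summing over $k$ gives $\Jp\leq CJ$.
\end{proof}

\subsection{State spaces that are not polytopes}

We use John's theorem~\cite{john}: a $k$-dimensional compact convex set $P$ contains a $k$-dimensional ellipsoid whose dilation by the factor $k$ about its centre contains $P$.

\begin{proposition}
If $\kl<\infty$, then $\S$ is a polytope.
\end{proposition}
\begin{proof}
We may assume that $d\geq2$. If $\sigma\pm v\in\S$, then $|M(v)|\leq M(\sigma)$ for every effect, so $\Jm(\sigma,v)\leq\sup\sum_j|M_j(v)|$. The right-hand side is a norm of $v$. By assumption, there is thus a constant $K$ such that $\Jp(\sigma,v)\leq K|v|$ for all such pairs.

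Let $P\subseteq\S$ be compact and convex, let $\sigma$ be the centre of its John ellipsoid, and let $v$ be a semi-axis of length $r$. The affine function $A(x)=\langle v/r,x-\sigma\rangle$ is $1$-Lipschitz, satisfies $|A|\leq dr$ on $P$, and has $A(v)=r$ as a functional. Lemma~\ref{lem:dual} gives $r^2\leq Kr\,W_A(\sigma)$, that is,
\begin{equation}\label{eq:axis}
r\leq K\,W_A(\sigma).
\end{equation}

\emph{Step 1: there are finitely many facets.} Let $P$ be a face of dimension $d-1$. Every ensemble for $\sigma$ lies in $P$, so $W_A(\sigma)\leq d^2r^2$ and $r\geq1/(Kd^2)$. Each facet thus contains a $(d-1)$-dimensional ball of a fixed radius. Distinct facets have disjoint relative interiors and $\S$ has finite surface area, so the claim follows.

\emph{Step 2: every extreme ray of $\C^*$ vanishes on a facet.} Let $F$ generate an extreme ray. Suppose that the non-empty face $H=\{x\in\S:F(x)=0\}$ has dimension $k\leq d-2$, and fix $o\in H$. For $\epsilon>0$, consider the cap
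\begin{equation}
P_\epsilon=\{x\in\S:F(x)\leq\epsilon\}.
\end{equation}
By compactness, $\omega(\epsilon)\coloneqq\max_{x\in P_\epsilon}\operatorname{dist}(x,H)$ tends to zero with $\epsilon$. Let $r=r(\epsilon)$ be the length of the $(k+1)$th longest semi-axis of the John ellipsoid of $P_\epsilon$. We first show that
\begin{equation}\label{eq:scales}
r\to0\qquad\text{and}\qquad\epsilon/r\to0.
\end{equation}

The cap contains a $(k+1)$-dimensional ball of radius $r$ and lies within $\omega(\epsilon)$ of a $k$-dimensional affine space. Hence $r\leq\omega(\epsilon)$, which proves the first limit.

If the second limit fails, then $r=O(\epsilon)$ along a sequence. Along it, $P_\epsilon$ lies within $O(\epsilon)$ of the affine space $E_\epsilon$ through the centre that is spanned by the $k$ longest axes. Fix $k+1$ affinely independent points of $H\subseteq P_\epsilon$. Projecting them onto $E_\epsilon$ moves them by $O(\epsilon)$, so their images form a uniformly non-degenerate affine basis of $E_\epsilon$. It follows that $P_\epsilon$ lies within $O(\epsilon)$ of the affine hull of $H$.

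Since $k\leq d-2$, there is a functional $F'$ that vanishes on $H$ and is not a multiple of $F$. By the above, $|F'|\leq C\epsilon$ on $P_\epsilon$ along the sequence, for some $C>0$. Now, if a state $x$ has $F(x)\geq\epsilon$, then
\begin{equation}\label{eq:shrink}
o+\frac{\epsilon}{F(x)}(x-o)\in P_\epsilon.
\end{equation}
Consequently $|F'|\leq CF$ on all of $\S$. This means that $CF\pm F'\in\C^*$, contradicting the extremality of $F$. We have proved~\eqref{eq:scales}.

Let $A$ be the affine function associated with the axis of length $r$. From $|A|\leq dr$ on $P_\epsilon$ and~\eqref{eq:shrink}, we get $|A|\leq dr(1+2F/\epsilon)$ on $\S$. Fix $t>0$. On $P_t$ we also have $|A|\leq dr+\omega(t)$, because $A$ is $1$-Lipschitz and $H\subseteq P_\epsilon$. Outside $P_t$ we have $A^2\leq D^2F/t$, where $D$ is the diameter of $\S$. Thus $(A,B)\in\Q$ for
\begin{equation}
B=\big(dr+\omega(t)\big)\,dr\Big(U+\frac{2F}\epsilon\Big)+\frac{D^2}tF.
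\end{equation}
Since $F(\sigma)\leq\epsilon$, inequality~\eqref{eq:axis} implies
\begin{equation}
\frac1K\leq\frac{B(\sigma)}r\leq3d\big(dr+\omega(t)\big)+\frac{D^2}t\,\frac\epsilon r.
\end{equation}
Letting $\epsilon\to0$ and then $t\to0$ gives a contradiction, which proves Step 2.

A facet determines the ray of $\C^*$ that vanishes on it. The two steps therefore show that $\C^*$ has finitely many extreme rays, so $\S$ is a polytope.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Quantum theory}\label{sec:quantum}

Let $\S$ be the set of density matrices on a finite-dimensional Hilbert space. The tests of the minimal composite are the Hermitian operators $T$ such that $T$ and $I-T$ have non-negative expectation in every fully separable state. They include entanglement witnesses, and in general they cannot be implemented within quantum mechanics.

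The set $\Q$ has a simple description here. A pair of Hermitian matrices $(A,B)$ belongs to it exactly when $t^2I-2tA+B\geq0$ for all real $t$. A monic Hermitian matrix polynomial that is positive semidefinite on the real line factorises there as $R(t)^\dagger R(t)$, with $R$ a monic matrix polynomial~\cite[Ch.~12]{glr}. Writing $R(t)=tI-X$, we find
\begin{equation}
\Q=\Big\{\Big(\tfrac12(X+X^\dagger),\,X^\dagger X\Big):X\text{ any complex matrix}\Big\}.
\end{equation}
Projective measurements correspond to Hermitian $X$. The additional power of the minimal composite comes from the non-Hermitian ones.

\begin{corollary}\label{cor:quantum}
For all quantum states $\rho\neq\sigma$, up to universal constants,
\begin{equation}
N^{\min}(\rho,\sigma)\asymp\inf\Big\{\tfrac12\Tr\big[(\rho+\sigma)X^\dagger X\big]+\|X\|_\infty:\ \Re\Tr X(\rho-\sigma)=1\Big\}.
\end{equation}
Let $D$ and $\xi$ be the quantum relative entropy and the quantum Chernoff divergence. If $\sigma$ has full rank and $v$ is a traceless Hermitian matrix with $[\sigma,v]\neq0$, then for all sufficiently small $\eta>0$,
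\begin{equation}
\St^{\min}(\rho_\eta,\sigma)>D(\rho_\eta\|\sigma),\qquad\Ch^{\min}(\rho_\eta,\sigma)>\xi(\rho_\eta\|\sigma).
\end{equation}
Both ratios are unbounded over pairs of full-rank qubit states.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:finite}. Let $\lambda_i$ be the eigenvalues of $\sigma$, and work in its eigenbasis. Cauchy--Schwarz gives
\begin{equation}
\Jp=\sup_{X\neq0}\frac{(\Re\Tr Xv)^2}{\Tr\sigma X^\dagger X}=\Tr v\sigma^{-1}v=\sum_{i,j}|v_{ij}|^2\,\frac{\lambda_i+\lambda_j}{2\lambda_i\lambda_j}.
\end{equation}
This is the right logarithmic derivative Fisher information, in agreement with~\cite{matsumoto05}. The known second-order expansions~\cite{petz,audenaert} are
\begin{align}
D(\rho_\eta\|\sigma)&=\frac{\eta^2}2\sum_{i,j}|v_{ij}|^2\,\frac{\log\lambda_i-\log\lambda_j}{\lambda_i-\lambda_j}+o(\eta^2),\\
\xi(\rho_\eta\|\sigma)&=\frac{\eta^2}8\sum_{i,j}|v_{ij}|^2\,\frac4{(\sqrt{\lambda_i}+\sqrt{\lambda_j})^2}+o(\eta^2).
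\end{align}
All three kernels equal $1/\lambda_i$ when $\lambda_i=\lambda_j$. Otherwise, the kernel of $\Jp$ exceeds $(\lambda_i\lambda_j)^{-1/2}$, while the other two are smaller than this value. Theorem~\ref{thm:local} gives the strict inequalities. For a qubit with off-diagonal $v$, the ratios of the kernels diverge as the smaller eigenvalue tends to zero.
\end{proof}

A qubit also attains the quadratic gap allowed by Proposition~\ref{prop:max}. In~\eqref{eq:phase}, use the functional $F=\sigma_x+i\sigma_y$ built from Pauli matrices. Then $\Re F^{\otimes n}$ is a Mermin operator~\cite{mermin}, whose bound on separable states was studied in~\cite{roy}. The resulting test perfectly distinguishes $n$ copies of two equatorial pure states at Bloch angle $\pi/n$. An ordinary quantum measurement on $k$ copies has bias at most $\sqrt{1-\cos^{2k}(\pi/2n)}\leq\pi\sqrt k/(2n)$. Thus $N^{\min}\leq n$, whereas $N^{\max}\geq n^2/\pi^2$.

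%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}

The contrast with postselected hypothesis testing comes from normalisation. After postselection the scale of an effect is irrelevant, and product effects, which every composite contains, are optimal~\cite{rlw}. A conventional test must add up with its complement to the unit effect. Which decompositions of the unit are available depends on the composite, and our results show that independent copies already reveal this dependence in every non-classical theory. In particular, no function of two single-copy states can serve as the Stein exponent, or as the Chernoff exponent, of all composites of such a theory.

The two extreme composites also give a testing interpretation to the two extreme Fisher informations. For nearby states, the maximal composite does no better than repeating a single-copy measurement. The minimal composite does as well as an observer who is told the classical labels of the least informative preparation. The quantum Stein and Chernoff exponents lie between these limits, so their values reflect the Hilbert space tensor product as well as the set of density matrices.

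Several questions remain. The best universal lower bound on $\kl$ lies between the golden ratio and $2$, and we do not know whether the square is extremal. For distant states we have determined the sample complexity up to constants, but not the exponents. In particular, the finiteness in Theorem~\ref{thm:main}(ii) concerns a fixed error probability, and we make no corresponding claim for ratios of exponents. Finally, Corollary~\ref{cor:quantum} leaves open whether the minimal composite beats the quantum relative entropy for every non-commuting pair of full-rank states.

\end{document}
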